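\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\inti}{\int_{t_i}^{t_{i+1}}}
\numberwithin{equation}{section}

\begin{document}

\title{The Kolmogorov Equation in a Hilbert Space Beyond the Structure Condition: Sharp Thresholds for Heat Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear Kolmogorov equations in a Hilbert space with an Ornstein--Uhlenbeck forward process. Castro's error estimate for the deep backward scheme \cite{Castro} requires the nonlinearity to see the gradient only through $B^*\nabla u$, where $B$ is the noise coefficient. We replace this term by $G^*\nabla u$. Given a solution with bounded continuous gradient, we prove the estimate, for an arbitrary approximation of the terminal condition, under a square Dini condition on the smoothing rate of the transition semigroup. The condition is necessary for diagonal dissipative dynamics. For heat dynamics with eigenvalues $\lambda_k\asymp k^{1/\nu}$, $B=(-A)^{-\gamma/2}$ and $G=(-A)^{\beta/2}B$, where $\gamma>\nu$ and $0\le\beta\le\gamma$, it reads $\beta<1$. For this model, with bounded Lipschitz terminal data and Lipschitz nonlinearities depending only on $G^*\nabla u$, we also study how many evaluations of the terminal condition a randomized algorithm needs to compute $u(0,0)$ to accuracy $\eps$. In the worst case this number is at most quasi-polynomial if $\beta\le1$, and equals $\exp(\eps^{-\alpha+o(1)})$ if $\beta>1$, with $\alpha=2\min\{\beta-1,\nu\}/(2+\gamma-\beta)$.
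\end{abstract}

\tableofcontents

\section{Introduction}

Let $A$ generate a $C_0$-semigroup $S$ on a separable Hilbert space $H$. Fix a Hilbert--Schmidt operator $B$ and a bounded operator $G$ on $H$. The model of this paper is
\begin{equation}\label{pde}
\left\{
\begin{aligned}
\partial_tu+\mathcal L[u]+\psi\big(t,x,u,G^*\nabla u\big)&=0, &&(t,x)\in[0,1)\times H,\\
u(1,x)&=\phi(x), &&x\in H,
\end{aligned}\right.
\end{equation}
with $\mathcal L[u]=\ip{Ax,\nabla u}+\frac12\operatorname{tr}(BB^*\nabla^2u)$. Its forward process is
\begin{equation}\label{forward}
X_t=S(t)x_0+\int_0^tS(t-s)B\,dW_s,
\end{equation}
where $W$ is a cylindrical Wiener process. If $\psi=|G^*\nabla u|$, then \eqref{pde} is the Bellman equation for maximizing $\E\phi(X_1)$ by adding to $X$ a drift $Ga_t$ with $|a_t|\le1$.

\medskip

Castro \cite{Castro} extended the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW} to Hilbert spaces, using a class of networks called Deep-H-Onets. His Theorem 6.1 bounds the error by mean square approximation errors along $X$, with a constant independent of the time step. He allows nonlinear forward equations, but takes $G=B$: the control acts only through the noise. This \emph{structure condition} is what gives the backward stochastic equation of Fuhrman and Tessitore \cite{FT}. In $\R^d$ it costs nothing when $B$ is invertible. In infinite dimensions $B$ is compact, so it is always a restriction. In his closing comments, Castro leaves open whether the complexity of the problem grows exponentially in the inverse accuracy, which is the meaning he gives to the curse of dimensionality.

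\medskip

We ask how far $G$ can be moved away from $B$ before the estimate fails, and before every algorithm meets this curse. The first question is governed by the smoothing rate
\begin{equation}\label{rate}
g(t)=\norm{Q_t^{-1/2}S(t)G},\qquad Q_t=\int_0^tS(r)BB^*S(r)^*dr .
\end{equation}
Suppose that $\psi$ is Lipschitz and that \eqref{pde} has a solution with bounded continuous gradient. Theorem \ref{T1} proves Castro's estimate, for an adapted loss function and any approximation of $\phi$, provided that
\begin{equation}\label{dini}
\int_0^1t\,g(t)^2\,dt<\infty .
\end{equation}
Theorem \ref{T2} shows that \eqref{dini} is necessary for this statement when $-A$ and $B$ are positive and diagonal and $A$ has compact resolvent, whatever $G$ is.

\medskip

We answer the second question for heat dynamics. Let $-A$ have eigenvalues $\lambda_k\asymp k^{1/\nu}$, as the Dirichlet Laplacian does in space dimension $2\nu$. Let $B=(-A)^{-\gamma/2}$ and $G=(-A)^{\beta/2}B$, with $\gamma>\nu$ and $0\le\beta\le\gamma$. Thus $\beta$ counts the space derivatives gained over the structure condition. Take $\phi$ bounded and Lipschitz, and $\psi$ a Lipschitz function of $G^*\nabla u$ alone. By Theorem \ref{T3}, the worst case number of values of $\phi$ needed to compute $u(0,0)$ to accuracy $\eps$ is at most quasi-polynomial if $\beta\le1$. If $\beta>1$, it is
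\[
\exp\big(\eps^{-\alpha+o(1)}\big),\qquad \alpha=\frac{2\min\{\beta-1,\nu\}}{2+\gamma-\beta}.
\]
Hence one derivative can be gained, and no more. There is a second transition at $\beta=1+\nu$, after which a deterministic grid attains the optimal exponent. For example, take the full gradient, $G=I$, for the heat equation on a planar domain, with $\gamma>2$ as \cite{Castro} requires. Then $\alpha=1$, and the cost is exponential in $1/\eps$. The lower bound covers every architecture, loss function and optimizer that learns $\phi$ from its values.

\medskip

Let us compare with earlier work. The error analyses in \cite{HPW,GPW,Castro} all use the structure condition. Equation \eqref{pde} itself can be solved without it, by a fixed point argument in the supremum norm, when $\int_0^1g<\infty$; see \cite{CD,Gozzi} and \cite[Chapter 4]{FGS}. Condition \eqref{dini} is weaker, since $g$ is nonincreasing, and it allows $g(t)\asymp1/(t\log(1/t))$ near $0$. Our Lemma \ref{square} spends half of the remaining time on smoothing. This device is the dual form of the time-shifted Girsanov method of Mattingly and Suidan \cite{MS}; see also \cite{MRS}. The lemma is then used as in the Miyadera--Voigt perturbation theorem \cite{Voigt}. A square Dini condition plays a similar role for harmonic measure \cite{FJK}.

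\medskip

Concerning complexity, polynomial algorithms for gradient dependent heat equations in $\R^d$ were given in \cite{HJK} and, for nonlinearities with Euclidean $C^{1,1}$ bounds, in the recent work \cite{Beretti}. The diffusion there is a multiple of the identity, so the structure condition holds uniformly in $d$. The lower bound of \cite{HN} concerns one algorithm. Those of \cite{LS} concern the approximation of a whole functional, while we ask for a single number, which costs $O(\eps^{-2})$ if $\psi=0$. For discrete time control, Chow and Tsitsiklis \cite{CT} proved a curse for deterministic algorithms, and Rust \cite{Rust} showed that randomization removes it when the transition densities are suitably bounded. Theorem \ref{T3} measures how much randomization helps for heat dynamics. Its lower bound hides a bump in a random direction, in the manner of \cite{NY}. Its upper bound uses nested Monte Carlo with random times, as in \cite{Warin,HJK}. The two exponents match because we use a spectral cutoff that moves in time, and because we propagate only the bias from one time interval to the next. To our knowledge, the sharp criterion \eqref{dini} for the scheme and the exponent $\alpha$ are new.

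\medskip

\noindent{\bf Organization of this paper.} Section \ref{S2} contains notation and a square function estimate. Section \ref{S3} describes the heat model and its backward equations. Section \ref{S4} presents the two numerical schemes. The three theorems are stated and proved in Section \ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notation}

{\bf Spaces}. We write $|\cdot|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $H$, and $\norm{\cdot}$ for operator norms. Our $B$ corresponds to $BQ^{1/2}$ in \cite{Castro}. The positive constants $c,C$ may change from line to line.

\medskip

{\bf Measures}. Let $\mu_t$ be the law of $X_t$, and $\norm{f}_t^2=\E|f(X_t)|^2$. The transition semigroup is $P_tf(x)=\E f(S(t)x+\Delta)$, with $\Delta\sim\mathcal N(0,Q_t)$. It is a contraction from $L^2(\mu_{s+t})$ to $L^2(\mu_s)$.

\medskip

{\bf Time grid}. We put $h=1/N$ and $t_i=ih$. Conditional expectation given $W$ up to time $t_i$ is denoted by $\E_i$.

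\subsection{Smoothing by the transition semigroup}

We use standard facts on Gaussian measures and linear control from \cite[Chapters 2 and 9, Appendix B]{DZ}. If $S(t)G(H)\subset Q_t^{1/2}(H)$, then $\Gamma(t)=Q_t^{-1/2}S(t)G$ is bounded and $g(t)=\norm{\Gamma(t)}$. Otherwise we put $g(t)=\infty$. The number $|\Gamma(t)a|$ is the least $L^2$ norm of a control $v$ steering $y'=Ay+Bv$ from $Ga$ to $0$ in time $t$. Hence $g$ is nonincreasing.

Let $J_tf(x)$ be the vector in the closure of $Q_t^{1/2}(H)$ determined by
\[
\ip{J_tf(x),Q_t^{1/2}q}=\E\big[f(S(t)x+\Delta)\ip{q,\Delta}\big],\qquad q\in H.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{bessel}
|J_tf|^2\le P_t(f^2)-(P_tf)^2 .
\end{equation}
If $f$ has a bounded continuous gradient, Gaussian integration by parts gives $J_tf=Q_t^{1/2}P_t\nabla f$.

When $g(t)<\infty$, put $D_tf=\Gamma(t)^*J_tf$. For bounded Borel $f$, the Cameron--Martin formula shows that $\ip{D_tf,a}$ is the derivative of $P_tf$ in the direction $Ga$. Therefore $D_{t+r}f=D_tP_rf$. By \eqref{bessel}, this identity extends to square integrable $f$.

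\subsection{A square function estimate}

Define
\[
\omega(\delta)=\Big(8\int_0^\delta t\,g(t)^2dt\Big)^{1/2}.
\]
Since $g$ is nonincreasing, $h\,g(h)\le\omega(h)$.

\begin{lemma}\label{square}
Assume \eqref{dini}. If $1\le n\le j\le N$ and $f\in L^2(\mu_{t_j})$, then
\[
\sum_{l=1}^nh\norm{D_{lh}f}_{t_{j-l}}\le\omega(nh)\norm f_{t_j},\qquad
\sum_{l=1}^j\norm{J_hP_{(l-1)h}f}_{t_{j-l}}^2\le\norm f_{t_j}^2 .
\]
\end{lemma}

\begin{proof}
Let $M_l=\E_{j-l}f(X_{t_j})$ and $a_l=\E|M_{l-1}-M_l|^2$. Martingale increments are orthogonal, so $\sum_la_l\le\norm f_{t_j}^2$. Together with \eqref{bessel}, this proves the second inequality.

For the first one, take $k=\lceil l/2\rceil$ and write $D_{lh}f=D_{kh}P_{(l-k)h}f$. Then \eqref{bessel} gives
\[
\norm{D_{lh}f}_{t_{j-l}}^2\le g(kh)^2\,\E|M_{l-k}-M_l|^2=g(kh)^2\sum_{l/2<i\le l}a_i .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{l=1}^nh\norm{D_{lh}f}_{t_{j-l}}\Big)^2\le
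\Big(\sum_{l=1}^nl\,h^2g(\lceil l/2\rceil h)^2\Big)\Big(\sum_{i=1}^na_i\sum_{i\le l<2i}\frac1l\Big).
\]
The second factor is at most $\norm f_{t_j}^2$. The first is at most $\sum_{k\le n}4kh^2g(kh)^2\le\omega(nh)^2$.
\end{proof}

\section{The Heat Model and its Backward Equations}\label{S3}

\subsection{Assumptions for the model}

\begin{assumptions}[Diagonal dynamics]\label{diag}
We have $x_0=0$, and $H$ has an orthonormal basis $(e_k)$ with $Ae_k=-\lambda_ke_k$ and $Be_k=b_ke_k$. Here $1\le\lambda_1\le\lambda_2\le\dots\to\infty$, $b_k>0$ and $\sum_kb_k^2<\infty$.
\end{assumptions}

In this case $Q_\infty e_k=b_k^2(2\lambda_k)^{-1}e_k$, and
\begin{equation}\label{gamma}
Q_t^{-1/2}S(t)e_k=(e^{2\lambda_kt}-1)^{-1/2}Q_\infty^{-1/2}e_k .
\end{equation}

\begin{assumptions}[Heat dynamics]\label{heat}
Assumptions \ref{diag} hold with $\lambda_k\asymp k^{1/\nu}$ and $b_k=\lambda_k^{-\gamma/2}$, where $\gamma>\nu>0$. Moreover $G=(-A)^{\beta/2}B$ with $0\le\beta\le\gamma$. We put
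\[
\kappa=1+\frac{\gamma-\beta}2,\qquad\text{so that}\quad Ge_k=\lambda_k^{1-\kappa}e_k .
\]
\end{assumptions}

Now $\Gamma(t)$ is diagonal, with entries $\lambda_k^{\beta/2}(2\lambda_k/(e^{2\lambda_kt}-1))^{1/2}$. Hence $g(t)\asymp t^{-(1+\beta)/2}$ as $t\to0$, and \eqref{dini} holds exactly when $\beta<1$. If $\Pi_\Lambda$ is the projection onto the modes with $\lambda_k\le\Lambda$, then
\begin{equation}\label{cut}
\norm{\Pi_\Lambda\Gamma(t)}\le\Lambda^{\beta/2}t^{-1/2},\qquad\operatorname{rank}\Pi_\Lambda\le C\Lambda^\nu .
\end{equation}

\begin{remark}
For diagonal dynamics, the condition on $AS(t)B$ in \cite[Assumptions 3.1]{Castro} means $\sum_k\lambda_kb_k^2<\infty$. In the heat model this is $\gamma>1+\nu$, and all the regimes of $\beta$ then occur. Under that condition the full gradient, $G=I$, never satisfies \eqref{dini}. Indeed, \eqref{gamma} gives $t\,g(t)\ge c(\lambda_kb_k^2)^{-1/2}\to\infty$ along $t=1/\lambda_k$.
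\end{remark}

\subsection{The truncated backward equation}

For the rest of this section we work under Assumptions \ref{heat}, with the following data.

\begin{assumptions}\label{data}
The nonlinearity $\psi=\psi(p)$ is $1$-Lipschitz on $H$, and $\psi(0)=0$. The terminal condition belongs to the set $\Phi$ of $1$-Lipschitz functions from $H$ to $[-1,1]$.
\end{assumptions}

A \emph{cutoff} is a step function $\Lambda\colon[0,1]\to[1,\infty)$. We first solve \eqref{pde} with the nonlinearity $\psi(\Pi_{\Lambda(t)}G\nabla u)$. Call $[T_0,T_1]$ \emph{short} if $\Lambda$ is constant in its interior and
\begin{equation}\label{short}
2\pi K\sqrt{T_1-T_0}\le1,\qquad K=\Lambda^{\beta/2}.
\end{equation}
On a short interval, with $\Pi=\Pi_\Lambda$ and a Borel terminal condition $|F|\le1$, consider
\begin{align}
p(t)&=\Pi D_{T_1-t}F+\int_t^{T_1}\Pi D_{s-t}\psi(p(s))\,ds,\label{mildp}\\
u(t)&=P_{T_1-t}F+\int_t^{T_1}P_{s-t}\psi(p(s))\,ds.\label{mildu}
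\end{align}
Recall that $\int_t^{T_1}((s-t)(T_1-s))^{-1/2}ds=\pi$. By \eqref{bessel}, \eqref{cut} and \eqref{short}, the right side of \eqref{mildp} preserves the set of Borel functions satisfying
\begin{equation}\label{pbound}
|p(t,x)|\le2K(T_1-t)^{-1/2}.
\end{equation}
It is a $\frac12$-contraction there for the norm $\sup_{t,x}\sqrt{T_1-t}\,|p(t,x)|$. This defines $p$ and $u$. By \eqref{cut} we may differentiate \eqref{mildu} along any finite set of coordinates, and we find $p=\Pi G\nabla u$.

\begin{lemma}\label{bsde}
Let $X^{t,x}$ be the forward process started from $x$ at time $t$. Then $Y_s=u(s,X^{t,x}_s)$ solves
\begin{equation}\label{back}
Y_s=F(X^{t,x}_{T_1})+\int_s^{T_1}\psi\big((-A)^{\beta/2}\Pi Z_r\big)dr-\int_s^{T_1}\ip{Z_r,dW_r},
\end{equation}
with a square integrable $Z$ given by $\ip{Z_r,e_k}=b_k\partial_ku(r,X_r^{t,x})$.
\end{lemma}

\begin{proof}
For smooth cylindrical $f$, It\^o's formula shows that the $k$-th integrand in the martingale representation of $f(X^{t,x}_s)$ is $b_k\partial_kP_{s-r}f(X^{t,x}_r)$, $r<s$. This extends to bounded Borel $f$ by approximation in $L^2$, using \eqref{bessel}. The map from a random variable to its integrand is bounded and linear on $L^2$. We may therefore apply it under the integral sign to $F(X^{t,x}_{T_1})+\int_t^{T_1}\psi(p(s,X^{t,x}_s))ds$. The claim follows from \eqref{mildu}.
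\end{proof}

We recall the usual linearization. Let $(Y',Z')$ solve \eqref{back} with another terminal value and an additional bounded term $\varrho_r$ in the driver. Since $\psi$ is $1$-Lipschitz, the difference of the two values of $\psi$ equals $\ip{a_r,(-A)^{\beta/2}\Pi(Z'_r-Z_r)}$, for a predictable process with $|a_r|\le1$ and $\Pi a_r=a_r$. Girsanov's theorem gives
\begin{equation}\label{compare}
Y'_t-Y_t=\widetilde\E\Big[Y'_{T_1}-Y_{T_1}+\int_t^{T_1}\varrho_r\,dr\Big],
\end{equation}
where under the new measure $X^{t,x}$ has the additional drift $Ga_r$.

In particular, $F\mapsto u(T_0)$ is nonexpansive in the supremum norm, and $|u|\le1$. We can thus concatenate short intervals and obtain, for every cutoff, a function $u^\Lambda$ on $[0,1]\times H$. It does not depend on the subdivision, and \eqref{back} and \eqref{compare} hold with $T_1=1$ and $\Pi=\Pi_{\Lambda(r)}$.

\subsection{Removing the cutoff}

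\begin{lemma}\label{remove}
If $\phi\in\Phi$ and $\Lambda\le\Lambda'$ are cutoffs, then
\[
\sup_{t,x}|u^{\Lambda'}-u^\Lambda|\le\int_0^1\Lambda(r)^{1-\kappa}e^{-(1-r)\Lambda(r)}dr .
\]
For constant $\Lambda$, the right side is at most $\Lambda^{-\kappa}$.
\end{lemma}

\begin{proof}
We have $X^{r,x}_1-X_1^{r,x'}=S(1-r)(x-x')$, and the driver does not depend on $x$. So \eqref{compare} gives
\[
|u^{\Lambda'}(r,x)-u^{\Lambda'}(r,x')|\le|S(1-r)(x-x')|.
\]
It follows that
\[
|(\Pi_{\Lambda'(r)}-\Pi_{\Lambda(r)})G\nabla u^{\Lambda'}(r,x)|\le\norm{S(1-r)G(I-\Pi_{\Lambda(r)})}\le\Lambda(r)^{1-\kappa}e^{-(1-r)\Lambda(r)}.
\]
Thus the backward equation for $\Lambda'$ is the one for $\Lambda$, with an additional term $\varrho_r$ obeying this bound. Apply \eqref{compare} again.
\end{proof}

\begin{definition}\label{sol}
Under Assumptions \ref{heat} and \ref{data}, the solution $u$ of \eqref{pde} is the uniform limit of $u^\Lambda$ as the constant $\Lambda$ tends to infinity.
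\end{definition}

Lemma \ref{remove} remains true with $u$ in place of $u^{\Lambda'}$. If $\beta=0$, then $u$ is given by the untruncated backward equation, as in \cite{FT,Castro}. If $\psi(p)=|p|$, Girsanov's theorem applied to \eqref{back} gives $u^\Lambda(0,0)\ge\widetilde\E\phi(X_1)$ for every control with $|a_r|\le1$ and $\Pi_\Lambda a_r=a_r$. Equality holds for $a=p/|p|$. Deleting the higher modes of a control moves $X_1$ by at most $\Lambda^{-\kappa}$, so $u$ is the value function of the control problem in the Introduction.

\section{Numerical Schemes}\label{S4}

\subsection{The deep backward scheme}

In this subsection and the next, $A$, $B$, $G$ and $x_0$ are general. As in \cite{Castro}, we assume that a regular solution is given.

\begin{assumptions}\label{regular}
For some $L>0$,
\[
|\psi(t,x,y,p)-\psi(t',x',y',p')|\le L\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|p-p'|\big).
\]
The function $u$ is continuous on $[0,1]\times H$, its gradient is bounded and continuous there, and
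\[
u(t)=P_{1-t}\phi+\int_t^1P_{s-t}\,\psi\big(s,\cdot,u(s),G^*\nabla u(s)\big)\,ds .
\]
\end{assumptions}

Take two families of approximators with separate parameters, $u_i^\theta\in L^2(\mu_{t_i})$ for the solution and $q_i^{\theta'}\in L^2(\mu_{t_i};H)$ for the gradient. Start from any $\hat u_N\in L^2(\mu_1)$. For $i=N-1,\dots,0$, let $(\hat u_i,\hat q_i)$ minimize
\begin{equation}\label{loss}
L_i(\theta,\theta')=\E\Big|\hat u_{i+1}(X_{t_{i+1}})-u_i^\theta-\ip{q_i^{\theta'},X_{t_{i+1}}-S(h)X_{t_i}}
+h\psi\big(t_i,X_{t_i},u_i^\theta,G^*S(h)^*q_i^{\theta'}\big)\Big|^2,
\end{equation}
where the approximators are evaluated at $X_{t_i}$. We assume that minimizers exist. This is the loss of \cite{Castro}, rewritten with the exact increments of \eqref{forward} and with a network for $\nabla u$ in place of one for $B^*\nabla u$.

\subsection{Auxiliary definitions and stability}

Put $Y_t=u(t,X_t)$, $V_t=\nabla u(t,X_t)$ and $\overline V_i=\E_iV_{t_{i+1}}$. The time regularity of the solution is measured by
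\[
\rho(h)=\sum_{i=0}^{N-1}\inti\Big(\E|X_t-X_{t_i}|^2+\E|Y_t-Y_{t_i}|^2+\sup_{r\le h}\E|V_t-S(r)^*\overline V_i|^2\Big)dt .
\]
The processes $X,Y,V$ are continuous in $L^2(\Omega)$ and $S^*$ is strongly continuous. Hence $\rho(h)\to0$ as $h\to0$, whether or not \eqref{dini} holds.

Now assume \eqref{dini}. Fix $h_0\in(0,1]$ with $L(h_0+\omega(h_0))\le\frac12$, and let $h\le h_0$. Define $\zeta_i$ and $v_i$ by
\[
\zeta_i=J_h\hat u_{i+1},\qquad v_i=P_h\hat u_{i+1}+h\psi(t_i,\cdot,v_i,D_h\hat u_{i+1}).
\]
The second equation is a pointwise contraction. The approximation errors are
\[
\eps_i^v=\inf_\theta\norm{v_i-u_i^\theta}_{t_i}^2,\qquad
\eps_i^z=\frac1h\inf_{\theta'}\norm{\zeta_i-Q_h^{1/2}q_i^{\theta'}}_{t_i}^2,
\]
and their sums over $i$ are $\eps^v$ and $\eps^z$. For given $\hat u_{i+1}$, both infima are arbitrarily small for large enough Deep-H-Onets, by the density theorem in \cite[Section 5]{Castro}. The next lemma follows \cite{HPW}.

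\begin{lemma}\label{train}
The quantity $\mathcal E_i^2=\norm{v_i-\hat u_i}_{t_i}^2+\norm{\zeta_i-Q_h^{1/2}\hat q_i}_{t_i}^2$ is at most $9(\eps_i^v+h\eps_i^z)$.
\end{lemma}

\begin{proof}
Write $v=u_i^\theta$ and $\zeta=Q_h^{1/2}q_i^{\theta'}$, so that $G^*S(h)^*q_i^{\theta'}=\Gamma(h)^*\zeta$. Conditioning on $X_{t_i}$ shows that, up to an additive constant, $L_i$ equals
\[
\norm{\zeta_i-\zeta}_{t_i}^2+\big\|v_i-v+h\psi(t_i,\cdot,v,\Gamma(h)^*\zeta)-h\psi(t_i,\cdot,v_i,\Gamma(h)^*\zeta_i)\big\|_{t_i}^2 .
\]
Since $L(h+hg(h))\le\frac12$, the square root of this expression lies between $\frac12$ and $\frac32$ times $(\norm{v_i-v}_{t_i}^2+\norm{\zeta_i-\zeta}_{t_i}^2)^{1/2}$. Compare a minimizer with arbitrary parameters.
\end{proof}

\begin{lemma}\label{stable}
Let $y_i\in L^2(\mu_{t_i})$ for $0\le i\le N$. Suppose that $y_i=P_hy_{i+1}+f_i$ for $i<N$, with
\[
\norm{f_i}_{t_i}\le Lh\big(\norm{y_i}_{t_i}+\norm{D_hy_{i+1}}_{t_i}\big)+r_i,\qquad r_i\ge0.
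\]
Then, for a constant $C$ depending only on $L$ and $g$,
\[
\max_i\norm{y_i}_{t_i}+\sum_ih\norm{D_hy_{i+1}}_{t_i}+\Big(\sum_i\norm{J_hy_{i+1}}_{t_i}^2\Big)^{1/2}\le C\Big(\norm{y_N}_{1}+\sum_ir_i\Big).
\]
\end{lemma}

\begin{proof}
Put $f_N=y_N$ and $\Sigma_k=\sum_{j\ge k}\norm{f_j}_{t_j}$. Iteration gives
\[
y_i=\sum_{j\ge i}P_{(j-i)h}f_j,\qquad D_hy_{i+1}=\sum_{j>i}D_{(j-i)h}f_j .
\]
By Lemma \ref{square} and Minkowski's inequality, the left side of the claim is at most $(2+\omega(1))\Sigma_0$.

Let $k<l\le N$ with $(l-k)h\le h_0$. Sum the hypothesis over $k\le i<l$, and apply Lemma \ref{square} separately to the terms with $j<l$ and $j\ge l$. We obtain
\[
\Sigma_k-\Sigma_l\le Lh_0\Sigma_k+L\omega(h_0)(\Sigma_k-\Sigma_l)+L\omega(1)\Sigma_l+\sum_ir_i .
\]
By the choice of $h_0$, this implies $\Sigma_k\le(2+2L\omega(1))\Sigma_l+2\sum_ir_i$. At most $1+2/h_0$ applications lead from $\Sigma_N=\norm{y_N}_1$ to $\Sigma_0$.
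\end{proof}

\subsection{A Monte Carlo scheme on a short interval}

We return to Assumptions \ref{heat} and \ref{data}. A \emph{sampler} for $F$ is a measurable randomized procedure which, given $x$, returns $\hat F(x)\in[-1,1]$ with mean $F(x)$. Each call uses fresh randomness. The next lemma needs no regularity of $F$ and no smallness of the variance of $\hat F$. This will let errors add, rather than multiply, across intervals.

\begin{lemma}\label{mc}
Let $[T_0,T_1]$ be short, $d=1+\operatorname{rank}\Pi$ and $0<\delta\le\frac12$. Let $u$ be given by \eqref{mildu}. There is a procedure which calls a sampler for $F$ at most $\exp(C\log^2(d/\delta))$ times and returns $\hat U(x)\in[-1,1]$ with
\[
\sup_x\E|\hat U(x)-u(T_0,x)|\le\delta .
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Given $(t,x)$, draw $s\in(t,T_1)$ with density $1/\varpi(s)$, where $\varpi(s)=\pi\sqrt{(s-t)(T_1-s)}$. Independently, draw a sequence $\xi$ of independent standard Gaussians, and put $x_r=S(r-t)x+Q_{r-t}^{1/2}\xi$.

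Set $\hat p_0=0$. To define $\hat p_n(t,x)$, average $M$ independent copies of
\[
\Xi=\hat F(x_{T_1})\,\Gamma(T_1-t)\Pi\xi+\varpi(s)\,\psi\big(\hat p_{n-1}(s,x_s)\big)\,\Gamma(s-t)\Pi\xi,
\]
and project the result onto the ball in \eqref{pbound}. By \eqref{cut} and \eqref{short},
\[
|\Xi|\le K\big((T_1-t)^{-1/2}+2\pi K\big)|\Pi\xi|\le2K(T_1-t)^{-1/2}|\Pi\xi| .
\]
Let $\delta_n=\sup_{t,x}K^{-1}\sqrt{T_1-t}\;\E|\hat p_n(t,x)-p(t,x)|$, so that $\delta_0\le2$. From \eqref{mildp},
\[
|\E\Xi-p(t,x)|=\Big|\int_t^{T_1}\Pi D_{s-t}\big[\E\psi(\hat p_{n-1}(s))-\psi(p(s))\big](x)\,ds\Big|
\le\pi K^2\delta_{n-1}\le\frac{K\delta_{n-1}}{2\sqrt{T_1-t}} .
\]
The projection does not increase the distance to $p(t,x)$. Hence $\delta_n\le2\sqrt{d/M}+\delta_{n-1}/2$, and so $\delta_n\le4\sqrt{d/M}+2^{1-n}$.

Finally take $t=T_0$. Let $\hat U(x)$ be the average of $M$ independent copies of $\hat F(x_{T_1})+\varpi(s)\psi(\hat p_n(s,x_s))$, projected onto $[-1,1]$. Each copy is bounded by $2$, and its bias is at most $2K\sqrt{T_1-T_0}\,\delta_n\le\delta_n$. The mean error is therefore at most $6\sqrt{d/M}+2^{1-n}$. Choose $M=\lceil144d/\delta^2\rceil$ and $n=\lceil\log_2(4/\delta)\rceil$. The number of calls is at most $(2M)^{n+1}$.
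\end{proof}

\section{Main Results}\label{S5}

\subsection{The range of the error estimate}

\begin{theorem}\label{T1}
Under Assumptions \ref{regular} and condition \eqref{dini}, there is a constant $C$, depending only on $L$, $g$, $\norm B$ and $\norm G$, such that for $h\le h_0$,
\begin{align}
\max_i\E|Y_{t_i}-\hat u_i(X_{t_i})|^2&+\sum_i\E\inti\big|B^*V_t-B^*S(t_{i+1}-t)^*\hat q_i(X_{t_i})\big|^2dt\nonumber\\
&\le C\Big[h+\E|\phi(X_1)-\hat u_N(X_1)|^2+N\eps^v+\eps^z+\rho(h)\Big].\label{estimate}
\end{align}
The right side also bounds $\big(\sum_i\inti\norm{G^*V_t-G^*S(h)^*\hat q_i(X_{t_i})}_{L^2(\Omega)}dt\big)^2$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We insert the exact and the computed solutions into the same recursion. Write $u_i=u(t_i)$. At $X_{t_i}$, the function $J_hu_{i+1}$ equals $Q_h^{1/2}\overline V_i$, and $D_hu_{i+1}$ equals $G^*S(h)^*\overline V_i$. By the Markov property, the residual $u_i-P_hu_{i+1}-h\psi(t_i,\cdot,u_i,D_hu_{i+1})$ at $X_{t_i}$ is
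\[
\E_i\inti\Big(\psi(t,X_t,Y_t,G^*V_t)-\psi(t_i,X_{t_i},Y_{t_i},G^*S(h)^*\overline V_i)\Big)dt .
\]
The $L^2$ norms of these residuals sum to at most $C(h+\rho(h))^{1/2}$.

By the definition of $v_i$, the corresponding residual of $\hat u_i$ has norm at most $(1+Lh)\norm{v_i-\hat u_i}_{t_i}\le2\mathcal E_i$. Lemma \ref{train} gives $(\sum_i\mathcal E_i)^2\le9(N\eps^v+\eps^z)$.

\medskip

{\bf Step 2.} Apply Lemma \ref{stable} to $y_i=u_i-\hat u_i$, with $r_i$ the sum of the norms of the two residuals. This bounds the first term of \eqref{estimate}. For the gradient terms, with $\hat q_i$ evaluated at $X_{t_i}$, we have
\begin{align*}
\E\inti|B^*S(t_{i+1}-t)^*(\overline V_i-\hat q_i)|^2dt&=\E|Q_h^{1/2}(\overline V_i-\hat q_i)|^2\le2\norm{J_hy_{i+1}}_{t_i}^2+2\mathcal E_i^2,\\
h\norm{G^*S(h)^*(\overline V_i-\hat q_i)}_{L^2(\Omega)}&\le h\norm{D_hy_{i+1}}_{t_i}+\omega(h)\mathcal E_i .
\end{align*}
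Sum over $i$ and use Lemma \ref{stable}. The remaining differences $V_t-S(r)^*\overline V_i$ are controlled by $\rho(h)$.
\end{proof}

The constant above is uniform in $\phi$ and in the approximators. We now show when no such constant exists.

\begin{theorem}\label{T2}
Let $C>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that Assumptions \ref{diag} hold, that $G$ is any bounded operator, and that \eqref{dini} fails. Let $\psi(p)=|p|$. There is a smooth, bounded, $1$-Lipschitz $\phi$, with a classical solution satisfying Assumptions \ref{regular}, such that the scheme started from $\hat u_N=0$ violates \eqref{estimate} for all small $h$. This holds for all families of approximators that contain $0$.
\item[(ii)] Suppose that Assumptions \ref{heat} hold with $\beta>1$. Let the approximators be all the Deep-H-Onets of a fixed size, in the basis $(e_k)$. There are data satisfying Assumptions \ref{regular}, with $L=1$ and $\phi=0$, such that the scheme started from $\hat u_N=\phi$ violates \eqref{estimate} for all small $h$.
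\end{enumerate}
\end{theorem}

In (i) the scheme only meets the zero function, and we read $D_h0=0$ even if $g(h)=\infty$.

\begin{proof}
Fix a smooth, nondecreasing, $1$-Lipschitz function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[2,\infty)$.

\medskip

{\bf Step 1.} We express the failure of \eqref{dini} in dyadic form. For $j\ge0$, let $E_j$ be the projection onto the modes with $2^j\le\lambda_k<2^{j+1}$, and let $c_j=2^{-j}\norm{Q_\infty^{-1/2}E_jG}$. By \eqref{gamma} and orthogonality,
\[
g(t)^2\le\sum_j\frac{4^jc_j^2}{e^{2^{j+1}t}-1},\qquad\text{hence}\quad\int_0^1t\,g(t)^2dt\le\frac{\pi^2}{24}\sum_jc_j^2 .
\]
In case (i) we therefore have $\sum_jc_j^2=\infty$.

\medskip

{\bf Step 2.} We find a linear functional that the control moves much more than the noise does. For $w\in H$, put
\[
m(\tau)=\int_0^\tau|G^*S(r)w|\,dr,\qquad\sigma(\tau)^2=\ip{Q_\tau w,w},\qquad m=m(1),\quad\sigma=\sigma(1).
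\]
For each $j$ with $c_j>0$, choose $w_j\in E_jH$ with $|Q_\infty^{1/2}w_j|=1$ and $|G^*w_j|=2^jc_j$. If $r\le2^{-j-2}$, then
\[
|G^*(S(r)-I)w_j|\le2^jc_j\,|Q_\infty^{1/2}(S(r)-I)w_j|\le2^{j-1}c_j,
\]
and so $|G^*S(r)w_j|\ge2^{j-1}c_j$.

Take $w=\sum_{j\le n}\pm c_jw_j$ with independent uniform signs. By Jensen's inequality, the mean of $|G^*S(r)w|$ is at least $c_j|G^*S(r)w_j|$ for each $j\le n$. Use the $j$-th of these bounds on $(2^{-j-3},2^{-j-2}]$. The intervals are disjoint, so some choice of signs gives
\[
m\ge\frac1{16}\sum_{j\le n}c_j^2,\qquad\text{while}\quad\sigma^2\le\sum_{j\le n}c_j^2 .
\]
Thus $R=m/\sigma$ can be made arbitrarily large. Rescale $w$ so that $|w|=1$, which does not change $R$.

\medskip

{\bf Step 3.} We prove (i). Let $\phi(x)=\sigma\chi((\ip{w,x}-m/2)/\sigma)$. With $\tau=1-t$ and a standard Gaussian $\xi$, put
\[
u(t,x)=\sigma\,\E\chi\Big(\frac{\ip{S(\tau)w,x}+m(\tau)+\sigma(\tau)\xi-m/2}\sigma\Big).
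\]
This $C^{1,2}$ function depends on finitely many coordinates. It solves the linear equation with the term $\ip{a(t),G^*\nabla u}$, where $a(t)$ is a unit vector in the direction of $G^*S(\tau)w$. Since $G^*\nabla u$ is a nonnegative multiple of $G^*S(\tau)w$, it also solves \eqref{pde} with $\psi(p)=|p|$. For $R\ge4$,
\[
u(0,0)=\sigma\,\E\chi(R/2+\xi)\ge\frac\sigma2,\qquad\E\phi(X_1)^2\le\sigma^2e^{-R^2/8}.
\]
If $\hat u_{i+1}=0$ almost surely, then \eqref{loss} vanishes exactly when both approximators vanish almost surely. Hence $\hat u_0(0)=0$ and $\eps^v=\eps^z=0$. Estimate \eqref{estimate} would give
\[
\sigma^2/4\le C\big(h+\sigma^2e^{-R^2/8}+\rho(h)\big).
\]
This is false if we first take $R$ large and then $h$ small.

\medskip

{\bf Step 4.} We prove (ii). Deep-H-Onets of a fixed size read and write only the first $\eta$ coordinates, for some $\eta$. They include the real constants and the zero vector. Take $k>\eta$ large, and now put
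\[
m=\lambda_k^{-\kappa},\qquad\sigma^2=\tfrac12\lambda_k^{-1-\gamma},\qquad R^2=m^2/\sigma^2=2\lambda_k^{\beta-1}.
\]
Let $\psi(x,p)=\ip{e_k,p}+f(x)$, where $f(x)=\sigma\chi((\ip{x,e_k}-m/2)/\sigma)$. The solution is smooth, and it is the expected time integral of $f$ along the process with the additional drift $Ge_k$. Started from $0$, the $k$-th coordinate of that process has mean $m(1-e^{-\lambda_kt})$. This is at least $3m/4$ for $t\ge\frac12$. Thus $u(0,0)\ge\sigma/4$ once $R\ge8$.

The variable $f(X_{t_i})$ is independent of all that the networks read, and their output has no $k$-th coordinate. By backward induction, almost surely $\hat q_i=0$ and $\hat u_i$ is the constant $\hat u_{i+1}+h\E f(X_{t_i})$, while $\zeta_i=0$ and $v_i=\hat u_{i+1}+hf$. Consequently
\[
\hat u_0\le\sigma e^{-R^2/8},\qquad N\eps^v\le\sigma^2e^{-R^2/8},\qquad\eps^z=0 .
\]
We conclude as in Step 3.
\end{proof}

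\subsection{The cost of an arbitrary algorithm}

A randomized algorithm knows $A$, $B$, $G$ and $\psi$. It evaluates $\phi$ at points of $H$, which it may choose adaptively and at random, and returns a real number. Let $\operatorname{comp}(\eps,\psi)$ be the least $n\ge1$ such that some algorithm using at most $n$ evaluations returns $u(0,0)$ to within $\eps$, with probability at least $2/3$, for every $\phi\in\Phi$.

\begin{theorem}\label{T3}
Under Assumptions \ref{heat} and \ref{data}, let $u$ be as in Definition \ref{sol}, and put
\[
\alpha=\frac{\min\{(\beta-1)_+,\nu\}}\kappa .
\]
There are $c,C,\eps_0>0$, depending only on $A$, $\beta$ and $\gamma$, such that for $\eps\le\eps_0$,
\begin{align}
\log\operatorname{comp}(\eps,\psi)&\le C\eps^{-\alpha}\log^4(1/\eps)&&\text{for every }\psi,\label{upper}\\
\log\operatorname{comp}(\eps,|\cdot|)&\ge c\,\eps^{-\alpha}&&\text{if }\beta>1.\label{lower}
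\end{align}
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove \eqref{lower}. Let $E$ be the projection onto $e_{d+1},\dots,e_{2d}$, and put
\[
m=\tfrac12\lambda_{2d}^{-\kappa},\qquad\sigma^2=\lambda_d^{-1-\gamma},\qquad r=2m+2\sigma\sqrt d .
\]
For each unit vector $w=d^{-1/2}\sum_{k=d+1}^{2d}\pm e_k$, define
\[
\phi_w(x)=\Big(\min\Big\{\frac m2,\ \ip{w,x}-\frac m2,\ r-|Ex|\Big\}\Big)_+ .
\]
This function belongs to $\Phi$. The constant control with coordinates $a_k=m\ip{w,e_k}\lambda_k^\kappa/(1-e^{-\lambda_k})$ satisfies $|a|\le1$, and it shifts $X_1$ by $mw$. Each coordinate of $EX_1$ is a centered Gaussian of variance at most $\sigma^2$. So, with probability at least $\frac14$, both $\ip{w,X_1}\ge0$ and $|EX_1|\le2\sigma\sqrt d$. On this event $\phi_w(X_1+mw)=m/2$. The solution with terminal condition $\phi_w$ therefore has $u(0,0)\ge m/8$, while $\phi=0$ gives $u=0$.

Choose the signs of $w$ uniformly at random and fix $x$. If $\phi_w(x)\ne0$, then $|Ex|\le r$ and $\ip{w,Ex}\ge m/2$. Hoeffding's inequality gives
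\[
\mathbb P(\phi_w(x)\ne0)\le\exp\Big(-\frac{dm^2}{8r^2}\Big)\le q:=\exp\Big(-\frac1{128}\min\Big\{d,\frac{m^2}{\sigma^2}\Big\}\Big).
\]
Let $d$ be the largest integer for which $m>16\eps$. Then $d\asymp\eps^{-\nu/\kappa}$ and $m^2/\sigma^2\asymp d^{(\beta-1)/\nu}$, so $q\le\exp(-c\eps^{-\alpha})$.

Run a successful algorithm with $n$ evaluations on $0$ and on $\phi_w$, using the same internal randomness, independent of $w$. The runs coincide unless $\phi_w$ is nonzero at a point queried in the first run. This has probability at most $nq$. On the other hand, the output is at most $\eps$ with probability at least $\frac23$ in the first run, and with probability at most $\frac13$ in the second. Hence $n\ge1/(3q)$.

\medskip

{\bf Step 2.} We prepare the proof of \eqref{upper} for $\beta\le1+\nu$, by keeping high modes only near the terminal time. Define $\Lambda_*$ and $\ell$ by $\Lambda_*^{-\kappa}=e^{-\ell}=\eps/20$, and let
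\[
\Lambda(t)=\min\{\Lambda_*,2^{j+1}\ell\}\qquad\text{for}\quad2^{-j-1}<1-t\le2^{-j},\quad j\ge0,
\]
with $\Lambda(1)=\Lambda_*$. This cutoff has $O(\ell)$ intervals of constancy. At each time, either $\Lambda(t)=\Lambda_*$ or $(1-t)\Lambda(t)\ge\ell$. By Lemma \ref{remove},
\[
|u(0,0)-u^\Lambda(0,0)|\le\Lambda_*^{-\kappa}+e^{-\ell}=\eps/10 .
\]
By \eqref{short}, there is a partition $0=s_0<\dots<s_n=1$ into short intervals with
\begin{equation}\label{stages}
n\le C\ell+4\pi^2\int_0^1\Lambda(t)^\beta dt
\le C\ell+4\pi^2\Lambda_*^{(\beta-1)_+}\int_0^1\min\Big\{\Lambda_*,\frac{2\ell}\tau\Big\}d\tau
\le C\eps^{-\alpha}\ell^2 .
\end{equation}

\medskip

{\bf Step 3.} We compose the procedures of Lemma \ref{mc}, with $\delta=\eps/(10n)$. Let $\hat F_n=\phi$. Given the sampler $\hat F_j$, let $\hat F_{j-1}$ be the output of the lemma on $[s_{j-1},s_j]$. It is itself a sampler for its mean $F_{j-1}$. The exact solution map of the interval is nonexpansive in the supremum norm. Hence
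\[
\sup_x\E|\hat F_{j-1}(x)-u^\Lambda(s_{j-1},x)|\le\delta+\sup_x|F_j(x)-u^\Lambda(s_j,x)|\le\delta+\sup_x\E|\hat F_j(x)-u^\Lambda(s_j,x)| .
\]
It follows that $\E|\hat F_0(0)-u(0,0)|\le\eps/5$, and Markov's inequality gives the required probability. The ranks of the projections and $1/\delta$ are polynomial in $1/\eps$. Each interval thus multiplies the number of calls by at most $\exp(C\ell^2)$. With \eqref{stages}, this proves \eqref{upper} for $\beta\le1+\nu$.

\medskip

{\bf Step 4.} Let $\beta\ge1+\nu$. Take the constant cutoff $\Lambda=(C_0/\eps)^{1/\kappa}$ and $\Pi=\Pi_\Lambda$. In this range the noise in the high modes is also negligible:
\[
\E|(I-\Pi)X_1|^2\le\sum_{\lambda_k>\Lambda}\lambda_k^{-1-\gamma}\le C\Lambda^{\nu-1-\gamma}\le C\Lambda^{-2\kappa}.
\]
Evaluate $\phi$ on an $\eps/2$-net of the ball of radius $C_0/\eps$ in $\Pi H$. Such a net exists with at most $\exp(C\eps^{-\nu/\kappa}\log(1/\eps))$ points. If $|\Pi x|\le C_0/\eps$, let $F(x)$ be the value of $\phi$ at a net point nearest to $\Pi x$. Otherwise let $F(x)=0$.

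Return the value at $(0,0)$ of the truncated solution with terminal condition $F$. Under the measure in \eqref{compare}, $X_1$ is the sum of a variable with law $\mu_1$ and a vector of $\Pi H$ of norm at most $1$. By Lemma \ref{remove} and \eqref{compare}, the error is at most
\[
\Lambda^{-\kappa}+\widetilde\E|\phi-F|(X_1)\le C\Lambda^{-\kappa}+\frac\eps2+\frac\eps{C_0}\big(1+\E|X_1|\big).
\]
This is at most $\eps$ when $C_0$ is large, and the theorem follows.
\end{proof}

\subsection{Comments}

\begin{itemize}
\item The two thresholds have a common origin. At frequency $\lambda$, the control moves the state by $\lambda^{-\kappa}$, which is about $\lambda^{(\beta-1)/2}$ standard deviations of the noise. A mean square loss along $X$ hardly sees what lies many standard deviations away. At $\beta=1$ each dyadic band contributes a bounded amount. The sum over all bands diverges, which breaks \eqref{estimate}. Only $O(\log(1/\eps))$ bands matter at accuracy $\eps$, which keeps the cost quasi-polynomial.

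\item Theorem \ref{T2}(i) uses an inexact terminal condition. For the scheme started exactly from $\phi$, we have proved the estimate for $\beta<1$ and disproved it, with a uniform constant, for $\beta>1$. We have not decided that case at $\beta=1$.

\item Theorem \ref{T3} counts evaluations of $\phi$ and not arithmetic operations. Its lower bound holds for any larger class of data, but its upper bound uses that $\psi$ does not depend on $x$. We do not know whether the exponent is the same for all the nonlinearities in Assumptions \ref{regular}, or whether the logarithmic factor can be removed.
\end{itemize}

\end{document}
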